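\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}

\title{Empirical Bayes improvement of arbitrary filters and smoothers:\\
the square-root price of lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y_i\sim N(\mu_i,1)$, $i=1,\dots,n$, and let $\tilde\mu_i$ predict $\mu_i$
from the other observations. Greenshtein, Mansura and Ritov showed that the risk
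of the best rule $\tilde\mu_i+g(Y_i-\tilde\mu_i)$ can be attained up to $o(n)$
when the predictor is Lipschitz with quickly decaying memory. We remove this
condition and find the order of the remainder. Suppose that $\tilde\mu_i$ is any
measurable function of the whole past and of the next $k$ observations, and that
the residuals are of size at most $L$. Then an estimator with the same lag $k$
has total regret $L\sqrt{k+1}$, up to a power of $\log n$. For $L(k+1)\le n$
this order is optimal, again up to logarithmic factors. Sequential and
retrospective estimation are the cases $k=0$ and $k=n-1$. For Lipschitz
predictors we give an explicit retrospective estimator whose regret is $L$ times
a power of $\log n$.
\end{abstract}

\section{Introduction and Preliminaries}

We observe $Y_i=\mu_i+\eps_i$, $i=1,\dots,n$, with independent standard normal
errors. The risk of an estimator $f$ of the vector $\mu$ is
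$R(f,\mu)=E_\mu\|f(Y)-\mu\|^2$. The index is time, and the estimate of $\mu_i$
is due $k$ steps after $Y_i$ arrives. Write $Y^j=(Y_1,\dots,Y_{\min(j,n)})$.

\begin{definition}
Let $0\le k<n$. An estimator has \emph{lag} $k$ if its $i$th coordinate is a
measurable function of $Y^{i+k}$ for every $i$. A \emph{predictor} is an
estimator $\tilde\mu$ such that, for every $i$, $\tilde\mu_i$ does not depend on
the argument $Y_i$.
\end{definition}

Lag $0$ is sequential estimation, lag $n-1$ is retrospective estimation, and the
values in between are fixed-lag smoothing. The Kalman filter and smoother take a
weighted average of $Y_i$ and a linear predictor. Greenshtein, Mansura and Ritov
(2014), henceforth GMR, proposed to replace this average by
\begin{equation}\label{rule}
\tilde\mu_i+g(Y_i-\tilde\mu_i),\qquad i=1,\dots,n,
\end{equation}
with $g$ learned from the data. Their Theorem 1 states that a kernel estimate of
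$g$ comes within $o(n)$ of the risk of the best $g$, and that it strictly
improves on the weighted average unless the prediction errors are asymptotically
normal. They assume that $\tilde\mu_i$ is Lipschitz in $Y_j$ with a constant
$\rho_{|i-j|}=O(|i-j|^{-2})$, and that most residuals are smaller than $\log n$.
The first condition excludes predictors that test for a change point, select a
model, decode a hidden state, or have long memory.

We show that no regularity of the predictor is needed, and that the worst-case
regret grows like the square root of the lag. For residuals with exponential
tails our results give the following orders for the total regret, up to powers
of $\log n$.
\begin{center}
\begin{tabular}{lll}
Predictor & Regret & \\ \hline
arbitrary, with lag $k$ & $\sqrt{k+1}$, optimal & Theorems \ref{th:main} and \ref{th:lower}\\
arbitrary, retrospective & $\sqrt n$, optimal & the case $k=n-1$\\
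Lipschitz, retrospective & $1$ & Theorem \ref{th:lip}
\end{tabular}
\end{center}
The estimator of Theorem \ref{th:main} comes from a minimax argument, and we do
not claim that it can be computed efficiently. The estimators of Section
\ref{sec:explicit} are explicit. We have not tried to optimize the powers of
$\log n$.

\subsection{Empirical Bayes under dependence}

Compound decision theory began with Robbins (1951), and Samuel (1965) studied
sequential compound estimation. For independent observations, that is, for
$\tilde\mu=0$, Jiang and Zhang (2009) obtained polylogarithmic regret bounds for
light-tailed means. Polyanskiy and Wu (2021) showed that logarithmic factors are
necessary. The journal version of GMR (Greenshtein, Mantzura and Ritov, 2019)
applies \eqref{rule} to a wider family of shrinkage estimators. We quote
assumptions and theorems from the 2014 version.

The closest recent work is Han and Zhang (2026); see also Chen, Deb and
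Ignatiadis (2026). Han and Zhang consider i.i.d.\ means observed in correlated
Gaussian noise. Their bound on the marginal regret, multiplied by $n$, is the
operator norm of the correlation matrix times a power of $\log n$. For
dependence of range $k$ this norm can be of order $k$. The standard reduction
for prediction with delay $k$ also runs $k+1$ separate learners (Weinberger and
Ordentlich, 2002). In our problem the means are arbitrary, the residuals need
not be jointly normal or mixing, and the factor is $\sqrt{k+1}$.

In discrete denoising, Ordentlich (2020) studied how to match the better of two
given denoisers up to $o(n)$. He showed that unbiased loss estimates succeed for
slowly growing lookahead, that they fail for denoisers based on parities, and
that a small random perturbation repairs this on the binary symmetric channel.
Example \ref{ex} and Proposition \ref{pr:jitter} adapt the last two ideas.

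Our main tool, Proposition \ref{pr:info}, bounds a gain in squared error by an
amount of information. A scalar inequality of this kind, between regret and
Hellinger distance, is central in Jiang and Zhang (2009). Chen and Wu (2026)
sharpened it by polynomial approximation. Its multivariate version in Saha and
Guntuboyina (2020) has a factor equal to the dimension. We obtain the square
root of the dimension by using polynomial approximation in the noise level.

\subsection{Two oracles}

Put $Z_i=Y_i-\tilde\mu_i$ and $\nu_i=\mu_i-\tilde\mu_i$. Then
$Z_i=\nu_i+\eps_i$, and $\eps_i$ is independent of $\nu_i$. With $h(z)=g(z)-z$
the rule \eqref{rule} becomes $Y+h(Z)$, where $h$ acts on each coordinate. Its
loss is
\[
\ell(h)=\|\eps+h(Z)\|^2 .
\]
For a distribution $G$ let $f_G=G*\varphi$, where $\varphi$ is the standard
normal density. If $\nu\sim G$ is independent of $\eps\sim N(0,1)$, then
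$E(\eps\mid\nu+\eps=z)=-f_G'(z)/f_G(z)$; see Brown (1971). Let $\bar G$ be the
average of the laws of $\nu_1,\dots,\nu_n$ for a given $\mu$. The best risk of a
rule \eqref{rule} is therefore
\[
R^*(\mu)=\inf_hE_\mu\ell(h)=E_\mu\ell(f_{\bar G}'/f_{\bar G}),
\]
where the infimum is over all measurable $h$. By \emph{regret} we mean risk
minus $R^*(\mu)$. GMR define their target by such a minimization. They also use
the random rule whose prior is the empirical distribution $G_n$ of
$\nu_1,\dots,\nu_n$. We denote its risk by
$R^\dagger(\mu)=E_\mu\ell(f_{G_n}'/f_{G_n})$. The results of Section
\ref{sec:explicit} hold for both oracles.

\subsection{Assumptions}

Our risk bounds hold for each fixed $\mu\in\R^n$. They can be integrated over
any law of $\mu$ that is independent of $\eps$. Large residuals enter through
\[
B_L(\mu)=\sum_{i=1}^nE_\mu\bigl[\eps_i^2\,\ind(|Z_i|>L)\bigr]
\le n\Bigl\{\frac3n\sum_{i=1}^nP_\mu(|Z_i|>L)\Bigr\}^{1/2}.
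\]
Thus $B_L=o(n)$ whenever the expected fraction of residuals beyond $L$ tends to
zero. GMR require this fraction to be at most $(\log n)^{-8}$ at $L=\log n$. If
the $\nu_i$ have a bounded exponential moment, then $B_L\le1$ for some $L$ of
order $\log n$.

The first assumption below is used only in Theorem \ref{th:lip}.

\begin{assumption}\label{as:lip}
The map $y\mapsto y-\tilde\mu(y)$ is $\Lambda$-Lipschitz for the Euclidean norm,
where $\Lambda\ge1$.
\end{assumption}

By Young's convolution inequality, the Lipschitz condition of GMR implies this
with $\Lambda=1+2\sum_m\rho_m<\infty$.

The second assumption describes the weighted average that is to be improved. It
is used only in part ii) of Theorem \ref{th:main}, and it follows from the
corresponding hypotheses of GMR. Let $I$ be uniform on $\{1,\dots,n\}$ and
independent of everything else.

\begin{assumption}\label{as:lin}
$\hat\mu_i=\alpha_n\tilde\mu_i+(1-\alpha_n)Y_i+\zeta_i$, where
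$\alpha_n\to\alpha\in(0,1)$ and $\zeta_I\to0$ in probability.
\end{assumption}

Throughout, $n$ exceeds a universal constant. The letters $c$ and $C$ denote
positive universal constants that may change from line to line.

\section{Retrospective and fixed-lag estimation}\label{sec:main}

Each $Z_i$ is normal given $\nu_i$. For a general predictor, however, the
empirical distribution of the $Z_i$ need not resemble a normal mixture, and
plugging in a density estimate can fail.

\begin{example}\label{ex}
Let $\mu=0$ and $\tilde\mu_i=-\prod_{j\ne i}\sgn Y_j$. With probability $1/2$
the product of all the signs is $1$, and then $Z_i=Y_i+\sgn Y_i$ for every $i$.
The variables $Y_i+\sgn Y_i$ are i.i.d.\ with density
$\varphi(|z|-1)\ind(|z|>1)$. Let $\hat f$ be their kernel density estimate with
the logistic kernel $\omega$ and the bandwidth $\sigma=1/\log n$ of GMR. The
empirical distribution function has uniform error $O_p(n^{-1/2})$, so
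\[
\sigma\,\frac{\hat f'(1+\sigma t)}{\hat f(1+\sigma t)}\longrightarrow
\frac{\omega(t)}{\int_{-\infty}^t\omega}
\]
in probability, uniformly in $t\in[0,1]$. Hence $Y+(\hat f'/\hat f)(Z)$ errs by
at least $c/\sigma$ in at least $cn\sigma$ coordinates, with probability at
least $1/2-o(1)$. Its risk is at least $cn\log n$, whereas $R^*\le n$.
\end{example}

We begin by reducing the choice of $h$ to a finite-dimensional set. For
$1\le L\le n$ let
\[
T=\sqrt{6\log n},\qquad p=\lceil\log_2n\rceil,\qquad J=\lceil2TL\rceil+1 .
\]
The \emph{cells} are the intervals $[j/(2T),(j+1)/(2T)]$, $-J\le j<J$. Let $V_L$
be the space of continuous functions on $\R$ that vanish outside the cells and,
on the $j$th cell, have the form
\[
h(z)=\sum_{l=0}^p\theta_{jl}u^l,\qquad u=2Tz-j-\tfrac12\in[-\tfrac12,\tfrac12].
\]
Let $\cH_L\subset V_L$ be the symmetric convex set on which
$|\theta_{jl}|\le16T2^{-l}$ for all $j,l$. Then
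\begin{equation}\label{size}
d:=\dim V_L\le CL(\log n)^{3/2},\qquad
|h|\le CT,\quad|h'|\le CT^2\quad(h\in\cH_L).
\end{equation}
By the volume bound for covering numbers, $\cH_L$ contains an $n^{-2}$-net
$\mathcal N_L$ for the supremum norm with $\log|\mathcal N_L|\le Cd\log n$.

\begin{lemma}\label{le:approx}
For every predictor, every $\mu$ and $1\le L\le n$,
\[
\min_{h\in\cH_L}E_\mu\ell(h)\le R^*(\mu)+B_L(\mu)+C,\qquad
E_\mu\min_{h\in\cH_L}\ell(h)\le R^\dagger(\mu)+B_L(\mu)+C .
\]
\end{lemma}

The first oracle therefore needs to know only a label, namely the best point of
the net. The next result bounds the value of such a label to a Bayesian who
works with lag $k$.

\begin{proposition}\label{pr:info}
Let $\mu$ have a finitely supported prior. Let $K$ be a function of $\mu$ with at
most $e^{n^2}$ values and with Shannon entropy $\Ent(K)$. Then for $0\le k<n$,
\[
\sum_{i=1}^nE\bigl\{E(\mu_i\mid Y^{i+k},K)-E(\mu_i\mid Y^{i+k})\bigr\}^2
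\le C\sqrt{k+1}\,(\log n)^4\Ent(K)+1 .
\]
\end{proposition}

Both statements are proved in the Appendix. They lead to our main result.

\begin{theorem}\label{th:main}
For every predictor $\tilde\mu$ with lag $k$ there is an estimator $\hat\mu^E$
with lag $k$ that has the following properties.
\begin{itemize}
\item[i)] For all $\mu\in\R^n$ and all $L\ge1$,
\[
R(\hat\mu^E,\mu)\le R^*(\mu)+B_L(\mu)+CL\sqrt{k+1}\,(\log n)^{13/2}.
\]
\item[ii)] Let $n\to\infty$, with arbitrary lags and with $\mu$ fixed or random.
Suppose that Assumption \ref{as:lin} holds and that the law of $\nu_I$ converges
weakly to a distribution $G\ne N(0,(1-\alpha)/\alpha)$. Then there is $\gamma<1$
such that, for all large $n$,
\[
E\|\hat\mu^E-\mu\|^2\le\gamma\,E\|\hat\mu-\mu\|^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
i) See Section \ref{app:main}.

ii) Let $\nu\sim G$ and $\eps\sim N(0,1)$ be independent. The variables $Z_I$
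are tight, so $EB_{\log n}=o(n)$. For bounded continuous $h$ the function
$x\mapsto E\{\eps+h(x+\eps)\}^2$ is bounded and continuous. Part i) with
$L=\log n$ therefore gives
\[
\limsup n^{-1}E\|\hat\mu^E-\mu\|^2\le E\{\eps+h(\nu+\eps)\}^2 .
\]
Such $h$ are dense in $L^2(f_G)$, so the left side is at most the Bayes risk of
$G$. On the other hand, $\hat\mu_I-\mu_I$ converges in law to
$\eps-\alpha(\nu+\eps)$, and hence
\[
\liminf n^{-1}E\|\hat\mu-\mu\|^2\ge E\{\eps-\alpha(\nu+\eps)\}^2 .
\]
The right side is strictly larger than the Bayes risk unless
$f_G'(z)/f_G(z)=-\alpha z$. That identity forces $G=N(0,(1-\alpha)/\alpha)$.
\end{proof}

The estimator does not depend on $L$. The condition on $\nu_I$ holds if $G_n$
converges weakly to $G$ in probability. Thus the $o(n)$ regret and the strict
improvement hold for every measurable predictor with tight residuals.

\section{A lower bound}

The factor $L\sqrt{k+1}$ is necessary, even for bounded means and even if the
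estimator may use all the data.

\begin{theorem}\label{th:lower}
Let $k\ge0$ and $r\ge1$ be integers with $r(k+1)\le n$. There is a predictor
with lag $k$ and $\max_i|\tilde\mu_i|\le Cr\sqrt{\log n}$ such that every
estimator $f$ satisfies
\[
\sup_{\mu\in[-1,1]^n}\{R(f,\mu)-R^*(\mu)\}\ge c\,r\sqrt{k+1}.
\]
\end{theorem}

For this predictor, $B_L\le1$ on $[-1,1]^n$ for some $L$ of order
$r\sqrt{\log n}$. Theorem \ref{th:main} then bounds the regret by
$Cr\sqrt{k+1}(\log n)^7$, so the two theorems match up to $(\log n)^7$. For
$r=1$ the predictor also satisfies the tail condition of GMR. We do not know the
correct order when $L$ is much larger than $n/(k+1)$.

We first treat a single block. The construction uses random coding with a
threshold decoder at a rate close to capacity, and Berry--Esseen estimates as in
Polyanskiy, Poor and Verd\'u (2010).

\begin{lemma}\label{le:block}
There is a universal integer $D$ with the following property. For every $m\ge1$
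there are a prior on $\{-1,1\}^m$, maps $S_i:\R^m\to\{1,\dots,D\}$ with $S_i$
free of the $i$th argument, and finitely many functions $\psi_\kappa$ with
values in $[-1,1]$, such that the Bayes risk exceeds the prior mean of
\[
\min_\kappa\sum_{i=1}^mE_\mu\{\psi_\kappa(S_i(Y),Y_i)-\mu_i\}^2
\]
by at least $c\sqrt m$.
\end{lemma}

\begin{proof}
For $m$ below any fixed constant, take the uniform prior on $\pm(1,\dots,1)$ and
the constant functions $\psi=\pm1$. The minimum is then zero and the Bayes risk
is positive. So let $m$ be large.

Let $\xi$ be uniform on $\{-1,1\}^m$ and $Y=\xi+\eps$. Put
$t_i=\tanh Y_i=E(\xi_i\mid Y)$ and $v=E(\xi_1-t_1)^2>0$. For $x\in\{-1,1\}^m$,
the density of $N(x,I_m)$ with respect to the law of $Y$ is
\[
W(x,y)=\prod_{i=1}^m(1+x_i\tanh y_i).
\]
By Bayes' formula, a uniform $X$ satisfies
\begin{equation}\label{bayes}
E[W(X,y)F(X)]=E[F(\xi)\mid Y=y]\quad\text{for every }F .
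\end{equation}
Let $W_{-i}$ be the product without its $i$th factor, and let
$U_l=\sum_{i\le l}\log(1+\xi_it_i)$. The summands are i.i.d., nondegenerate and
at most $\log2$. They have a positive mean and all moments. Put
$N=\lceil\exp(EU_{m-1})\rceil$ and fix an integer $M>2$. By the Berry--Esseen
theorem, for $m\ge m_0(M)$,
\begin{gather}
\sup_xEe^{-|U_l-x|}\le C/\sqrt m,\qquad l\in\{m-1,m\},\label{be1}\\
P\{\log N<U_{m-1}\le\log(MN/2)\}\ge\{c\log(M/2)-C\}/\sqrt m.\label{be2}
\end{gather}
For \eqref{be1}, note that each unit interval has probability at most
$C/\sqrt m$. The constants $c,C$ do not depend on $M$.

Draw $M$ groups of $N$ words each, independently and uniformly from
$\{-1,1\}^m$. The prior is the equal mixture of the uniform law on $\{-1,1\}^m$
and the uniform law on these $MN$ words. We bound both risks on average over the
draw.

\emph{The oracle.} For $1\le\kappa\le M$, let $s_{i\kappa}$ be the $i$th letter
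of the first word $x$ of group $\kappa$ with $W_{-i}(x,Y)>N$. Set
$s_{i\kappa}=0$ if there is no such word. Let
$S_i=(s_{i1},\dots,s_{iM})$, which has at most $D=3^M$ values. Let
$\psi_\kappa(S_i,Y_i)$ be $s_{i\kappa}$ if this is nonzero, and $t_i$ otherwise.
Let $\psi_0(S_i,Y_i)=t_i$.

On the first half of the prior use $\psi_0$, whose average risk is $mv$. On the
second half use $\psi_\kappa$, where $\kappa$ is the group of the true word. By
\eqref{bayes} in dimension $m-1$ and by \eqref{be1}, the probability that
another word of this group has $W_{-i}>N$ is at most
\[
N\,E[e^{-U_{m-1}};\,U_{m-1}>\log N]\le C/\sqrt m .
\]
Outside this event, coordinate $i$ is estimated exactly if the true word passes
the threshold, and by $t_i$ if it does not. Whether it passes is independent of
the $i$th letter and observation. So twice the averaged oracle risk is at most
\begin{equation}\label{orc}
mv+mv\,P(U_{m-1}\le\log N)+C\sqrt m .
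\end{equation}

\emph{The Bayes risk.} For each of the $MN$ words put
$w_x=(MN)^{-1}W(x,Y)\ind\{W(x,Y)\le MN\}$. Twice the average risk of any
estimator $f$ is at least
\[
mv+E\Bigl[\|f-t\|^2+\sum_xw_x\|f-x\|^2\Bigr]
\ge mv+E\Bigl[\sum_xw_x\|x-t\|^2-\Bigl\|\sum_xw_x(x-t)\Bigr\|^2\Bigr],
\]
where $Y=\xi+\eps$ is independent of the words. To see the inequality, expand
around $t$, drop $\sum_xw_x\|f-t\|^2$, and complete the square. The right side
is free of $f$, and we average it over the words.

Let $A=\{U_m\le\log(MN)\}$. By \eqref{bayes}, and because each summand of $U_m$
is at most $\log2$, the first sum has mean
\[
E[\|\xi-t\|^2;A]\ge mv\,P\{U_{m-1}\le\log(MN/2)\}.
\]
Given $Y$, the second sum has i.i.d.\ terms. Its mean square is therefore at
most
\[
E\bigl\|E[(\xi-t)\ind_A\mid Y]\bigr\|^2+4m\,E[e^{U_m}/(MN);A]\le1+C\sqrt m .
\]
Here we used \eqref{be1} and Bessel's inequality, since given $Y$ the
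$\xi_i-t_i$ are orthogonal with variances at most one.

Subtract \eqref{orc} and apply \eqref{be2}. Twice the averaged gap is at least
$\{cv\log(M/2)-C\}\sqrt m$. Choose $M$ so that the braces are at least one, and
choose a draw whose gap is at least the average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Take $r$ consecutive blocks of length $m=k+1$, and give them independent copies
of the prior of Lemma \ref{le:block}. On the remaining coordinates set
$\mu_i=\tilde\mu_i=0$. Let $H=1+3\sqrt{\log n}$. For $i$ in block $b$ put
\[
\tilde\mu_i=-2H\{(b-1)D+S_i\},
\]
where $S_i$ is computed from that block. This is a predictor with lag $k$ and of
the required size.

Given $\mu$, let $\kappa_b$ attain the minimum in Lemma \ref{le:block} for block
$b$. For $q=(b-1)D+s$ with $1\le s\le D$, define
\[
g(2Hq+y)=2Hq+\psi_{\kappa_b}(s,y),\qquad|y|<H,
\]
and set $g=0$ elsewhere. If $|Y_i|<H$, the rule \eqref{rule} equals
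$\psi_{\kappa_b}(S_i,Y_i)$ in block $b$, and equals $0$ outside the blocks. The
event $|Y_i|\ge H$ has probability at most $2n^{-9/2}$, and the loss in one
coordinate never exceeds $Cn^2\log n$. These events add $o(1)$ to the risk.
Bayes risks add over independent blocks. Hence the prior mean of
$R(f,\mu)-R^*(\mu)$ is at least $cr\sqrt m-o(1)$ for every $f$.
\end{proof}

\section{Explicit retrospective estimators}\label{sec:explicit}

For a Lipschitz predictor the factor $\sqrt n$ can be removed. Let $\hat h$ be a
measurable minimizer over $\cH_L$ of
\[
S(h)=\sum_{i=1}^n\{h(Z_i)^2+2h'(Z_i)\}.
\]
This is a convex quadratic program in $d$ variables. Since
$\partial Z_i/\partial Y_i=1$, the quantity $n+S(h)$ is the unbiased risk
estimate of Stein (1981). For this criterion with independent observations, see
Cox (1985) and Ghosh et al.\ (2025).

\begin{theorem}\label{th:lip}
Under Assumption \ref{as:lip}, for $1\le L\le n$ and every $\mu$,
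\[
E_\mu\|Y+\hat h(Z)-\mu\|^2\le\min\{R^*(\mu),R^\dagger(\mu)\}+B_L(\mu)
+C\Lambda^2L(\log n)^{13/2}.
\]
\end{theorem}

The proof is in Section \ref{app:lip}.

Without Assumption \ref{as:lip}, a single least squares fit still comes within
$o(n)$ of both oracles, at a slower rate than that of Theorem \ref{th:main}. We
use the Gaussian splitting described, for example, by Oliveira, Lei and
Tibshirani (2021). Let $\eta\sim N(0,I_n)$ be independent of $Y$, let
$a^2=\sqrt d\,n^{-3/4}$, and put $Y'=Y+a\eta$ and $Y''=Y-\eta/a$. Let $\Pi(y)$
be the orthogonal projection onto $\{h(y-\tilde\mu(y)):h\in V_L\}$. Define
\[
\hat\mu^P=Y'+\Pi(Y')(Y''-Y').
\]

\begin{proposition}\label{pr:jitter}
For every predictor, every $\mu$ and $1\le L\le n$,
\[
E_\mu\|\hat\mu^P-\mu\|^2\le\min\{R^*(\mu),R^\dagger(\mu)\}+B_L(\mu)
+C\sqrt L\,(n\log n)^{3/4}.
\]
\end{proposition}

\begin{proof}
Let $\lambda(y)=\|(I_n-\Pi(y))(y-\mu)\|^2$ and $F(s)=E\lambda(\mu+\sqrt s\,\eps)$.
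The vectors $Y'$ and $Y''$ are independent, so the risk is at most
$F(1+a^2)+d(1+a^{-2})$. Differentiate the normal density, and use
$0\le\lambda(y)\le\|y-\mu\|^2$ and the Cauchy--Schwarz inequality. This gives
\[
F'(s)=\frac1{2s}E\bigl[\lambda(\mu+\sqrt s\,\eps)(\|\eps\|^2-n)\bigr]\le n^{3/2}.
\]
So the risk is at most $F(1)+2\sqrt d\,n^{3/4}+d$. Since
$F(1)\le E_\mu\min_{\cH_L}\ell$, the claim follows from Lemma \ref{le:approx}
and \eqref{size}.
\end{proof}

We do not know whether the exponent $3/4$ is optimal for the random oracle
$R^\dagger$.

\section{Appendix: Proofs of Theorems \ref{th:main} and \ref{th:lip}}

We use two classical inequalities for a polynomial $P$ of degree at most $N$ on
an interval of length $l$:
\begin{equation}\label{markov}
\sup|P'|\le2N^2l^{-1}\sup|P|,\qquad\int(P')^2\le CN^4l^{-2}\int P^2 .
\end{equation}
The first is Markov's inequality. For the second see Hille, Szeg\H{o} and
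Tamarkin (1937).

\subsection{Proof of Lemma \ref{le:approx}}

We regularize the score in the manner of Jiang and Zhang (2009). Let $G$ be any
distribution, $f=f_G$, and $\tau=4\varphi(T)\le2n^{-3}$. For $z=x+\mathrm iy$
with $|y|\le1/T$,
\[
\varphi(z-\nu)=\varphi(x-\nu)\,e^{y^2/2}e^{-\mathrm iy(x-\nu)},
\qquad1\le e^{y^2/2}\le1.2 .
\]
Split the integrals defining $f(z)$ and $f'(z)$ at $|x-\nu|=T$. On the inner
part $\cos(y(x-\nu))\ge1/2$. On the outer part $\varphi(x-\nu)\le\varphi(T)$ and
$|x-\nu|\varphi(x-\nu)\le T\varphi(T)$. As $T\ge2$, we obtain
\[
\operatorname{Re}f(z)\ge\tfrac12f(x)-2\varphi(T),\qquad
|f'(z)|\le\tfrac32T\{f(x)+\varphi(T)\}.
\]
Hence $s=f'/(f+\tau)$ is analytic on the strip $|y|\le1/T$, and there
\begin{equation}\label{score}
|s|\le3T .
\end{equation}

Let $\chi$ be the continuous function that is $0$ outside the cells, linear on
the two extreme cells, and $1$ on the others. In particular $\chi=1$ on
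$[-L,L]$. On each cell, $\chi s$ extends analytically to $|u|\le2$, with modulus
at most $8T$. Its $l$th Taylor coefficient in $u$ is thus at most $8T2^{-l}$ in
absolute value, and the Taylor remainder after degree $p$ is at most $3Tn^{-2}$
on the cell. Replace this remainder by its linear interpolant at the ends of the
cell. The resulting polynomials agree with $\chi s$ at the ends, so they define
$h\in\cH_L$ with $|h-\chi s|\le6Tn^{-2}$.

Now $\chi s=\vartheta f'/f$, where $\vartheta=\chi f/(f+\tau)\in[0,1]$. By
convexity, $(e+\chi s)^2\le(e+f'/f)^2+(1-\vartheta)e^2$ for real $e$. Therefore
\begin{equation}\label{path}
\ell(h)\le\ell(f'/f)+\sum_i\eps_i^2\ind(|Z_i|>L)
+\sum_i\frac{\tau\eps_i^2\,\ind(|Z_i|\le L)}{f(Z_i)+\tau}
+\frac Cn\sum_i(1+|\eps_i|).
\end{equation}
It remains to bound the mean of the third term.

For $G=\bar G$ the function $h$ is nonrandom and $f$ is the average density of
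the $Z_i$. By Cauchy--Schwarz the mean is at most
\[
n\Bigl\{3\int_{-L}^L\frac{\tau^2f}{(f+\tau)^2}\Bigr\}^{1/2}
\le n(6L\tau)^{1/2}\le C .
\]
For $G=G_n$, apply \eqref{path} to each realization. Then
$f(Z_i)\ge\varphi(\eps_i)/n$. Since $\tau/(f+\tau)\le(\tau/f)^{1/2}$, the mean
is at most $n(n\tau)^{1/2}\int e^2\varphi(e)^{1/2}\,de\le C$. \qed

\subsection{Proof of Proposition \ref{pr:info}}

Discard labels of probability zero. For $j\ge0$ and $a\le b$ define
\[
w_j(\kappa)=P(K=\kappa\mid Y^j)>0,\qquad u_j=-\log w_j(K)\ge0,\qquad
\cI(a,b)=E(u_a-u_b).
\]
The number $\cI(a,b)$ is the conditional mutual information of $K$ and $Y^b$
given $Y^a$. It is nonnegative and additive over adjacent intervals, and
$\cI(0,b)\le\Ent(K)\le n^2$. Also $Ee^{u_j}$ equals the number of labels, so
$P(u_j>n^2+x)\le e^{-x}$ and $\|u_j\|_2\le2n^2$.

We first express each term of the sum through $u_j$. The identity is a form of
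the relation between information and mean squared error of Guo, Shamai and
Verd\'u (2005). For $i\le j$ let $\delta=E(\mu_i\mid Y^j,K)-E(\mu_i\mid Y^j)$.
Differentiating the normal mixtures gives $\delta=-\partial u_j/\partial Y_i$,
and $\delta$ is bounded because the prior is finitely supported. Since
$E(\delta\mid Y^j)=0$,
\begin{equation}\label{immse}
E\delta^2=E(\delta\mu_i)=-E(\delta\eps_i)
=E\Bigl(\eps_i\frac{\partial u_j}{\partial Y_i}\Bigr)=E\{u_j(\eps_i^2-1)\}.
\end{equation}
The last step is Gaussian integration by parts given $\mu$.

A direct use of Cauchy--Schwarz in \eqref{immse} would produce the square root
of the information gained in each block of time, and these square roots cannot
be summed over many blocks. The next lemma gives a bound that is linear in the
information.

\begin{lemma}\label{le:rect}
Let $0\le a\le j\le b$, let $A\subset\{a+1,\dots,n\}$, and put
$Q_A=\sum_{i\in A}(\eps_i^2-1)$. Then
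\[
|E\{(u_j-u_b)Q_A\}|\le C(\log n)^3\{|A|\,\cI(j,b)\,\cI(a,b)\}^{1/2}+Cn^{-7}.
\]
\end{lemma}

\begin{proof}
We may assume $m=|A|\ge1$. Put $\beta=C_0\sqrt m\log n$,
$\cG=\{|Q_A|\le\beta\}$ and $\bar Q=Q_A\ind_\cG$. By Bernstein's inequality we
can choose the universal constant $C_0$ so that $P(\cG^c)\le n^{-40}$. Define
\[
r(Y^b)=E(\bar Q\mid Y^b),\qquad\phi(K,Y^b)=E(\bar Q\mid K,Y^b)-r(Y^b),
\]
so that $|r|\le\beta$ and $|\phi|\le2\beta$. Steps 1--3 show that
\begin{equation}\label{phi}
\|\phi(K,Y^b)\|_2\le C\beta(\log n)^2\{\cI(a,b)^{1/2}+n^{-10}\}.
\end{equation}

\emph{Step 1: a decoupled label.} Draw $K'$ from $w_a$, using independent
randomness. Let $P$ and $P'$ be the laws of $(K,Y^b)$ and $(K',Y^b)$. Their
Kullback--Leibler divergence is $\cI(a,b)$. Hence their Hellinger distance
$H=\{\int(\sqrt{dP}-\sqrt{dP'})^2\}^{1/2}$ is at most $\cI(a,b)^{1/2}$. For
bounded $\psi$, Cauchy--Schwarz gives
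\begin{equation}\label{hell}
\Bigl|\int\psi\,d(P-P')\Bigr|\le H\bigl(\|\psi\|_{L^2(P)}+\|\psi\|_{L^2(P')}\bigr),
\end{equation}
and the same inequality holds for any two finite measures. Write
$x=\|\phi\|_{L^2(P)}$ and $\sigma=x+\|\phi\|_{L^2(P')}$. By the triangle
inequality, $\sigma\le2x+2\beta H$.

\emph{Step 2: varying the noise level on $A$.} For complex $s$ with
$|s|\le2/\beta$ let
\[
\lambda_s=(1-s)^{m/2}e^{s(Q_A+m)/2},\qquad
F(s)=E\bigl[\{\phi(K,Y^b)-\phi(K',Y^b)\}\lambda_s\ind_\cG\bigr].
\]
On $\cG$ we have $|\log\lambda_s|\le|s|\beta/2+m|s|^2/2\le2$. So $F$ is analytic
on this disc, and $|F|\le e^2\sigma$ there.

Now let $s\in[0,1/\beta]$. Reweighting by $\lambda_s$ changes the variance of
each $\eps_i$, $i\in A$, to $1/(1-s)$. These errors are independent of $\mu$, of
$K$, of the other errors, and of $K'$, because $K'$ depends on the data only
through $Y^a$. Thus the reweighted laws $P_s,P_s'$ are obtained from $P,P'$ by
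one and the same Markov kernel, which adds independent noise to the observations
indexed by $A$. Their Hellinger distance is therefore at most $H$.

Since $E\lambda_s^2=\{1+s^2/(1-2s)\}^{m/2}\le e$, the restriction to $\cG$
removes mass at most $2n^{-20}$ from each of $P_s,P_s'$. The restricted measures
are thus at Hellinger distance at most $H+3n^{-10}$. They are bounded above by
$e^2P$ and $e^2P'$, respectively. Applying \eqref{hell} to them gives
\[
|F(s)|\le e(H+3n^{-10})\sigma,\qquad0\le s\le1/\beta .
\]
By Cauchy's estimates, the Taylor polynomial of $F$ of degree
$N=\lceil10\log_2n\rceil$ differs from $F$ by at most $e^2\sigma n^{-10}$ on
this interval. Markov's inequality \eqref{markov} for that polynomial yields
\begin{equation}\label{der}
|F'(0)|\le C\beta(\log n)^2(H+n^{-10})\sigma .
\end{equation}

\emph{Step 3: the derivative.} We have
$2F'(0)=E\{\phi(K,Y^b)\bar Q\}-E\{\phi(K',Y^b)\bar Q\}$. The first expectation
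equals $x^2$. The second equals $\int\phi r\,dP'$, because $K'$ and $\bar Q$ are
independent given $Y^b$. Since $\int\phi r\,dP=0$, inequality \eqref{hell}
bounds its absolute value by $\beta H\sigma$. Together with \eqref{der}, this
gives $x^2\le\Theta\sigma$, where
$\Theta=C\beta(\log n)^2(H+n^{-10})\ge\beta H$. Hence
$x^2\le2\Theta x+2\Theta^2$, so $x\le3\Theta$. This proves \eqref{phi}.

\emph{Step 4: conclusion.} Let $\Delta=u_j-u_b$ and $\Psi(t)=e^{-t}-1+t$. Since
$Ee^{-\Delta}=1$, we have $E\Psi(\Delta)=\cI(j,b)$. For real $t$,
\[
t=\min(t,1)+(t-1)_+,\qquad\min(t,1)^2\le3\Psi(t),\qquad(t-1)_+\le\Psi(t).
\]
It follows that $|E(\Delta\phi)|\le\{3\cI(j,b)\}^{1/2}x+2\beta\cI(j,b)$. Next,
$E(\Delta\mid Y^b)$ is the divergence of $w_b$ from $w_j$, so it is nonnegative.
Hence $|E(\Delta r)|\le\beta\cI(j,b)$. Finally,
\[
|E\{\Delta(Q_A-\bar Q)\}|\le\|\Delta\|_2\|Q_A\|_4\,P(\cG^c)^{1/4}\le Cn^{-7}.
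\]
As $\Delta$ is a function of $(K,Y^b)$, we have
$E(\Delta\bar Q)=E(\Delta\phi)+E(\Delta r)$. The lemma follows from \eqref{phi}
and $\cI(j,b)\le\cI(a,b)\le n^2$.
\end{proof}

We now sum \eqref{immse}. Each coordinate has its own horizon $i+k$, and we
handle this by a dyadic decomposition as in the Rademacher--Menshov inequality.
Let $m=k+1$. Fix a multiple $a$ of $m$ with $0\le a<n$, and consider the block
$A=\{a+1,\dots,\min(a+m,n)\}$. Put $a'=a+m$ and $\cI_a=\cI(a,a+2m)$. If
$i=a+1+l\in A$, then $0\le l<m$ and $i+k=a'+l$.

By the binary expansion of $l$, the interval $(0,l]$ is the disjoint union of
the intervals $(2vs,(2v+1)s]$, over all powers of two $s$ and integers $v\ge0$
with $(2v+1)s\le l<(2v+2)s$. Let $A_{sv}$ be the set of $i\in A$ whose $l$
satisfies this condition. Then $|A_{sv}|\le s$. For given $s$, at most $m/s$ of
these sets are nonempty, and all are empty if $s\ge m$. Since $u_a$ is
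independent of the errors in the block,
\[
\sum_{i\in A}E\{u_{i+k}(\eps_i^2-1)\}
=E\{(u_{a'}-u_a)Q_A\}
+\sum_{s,v}E\bigl\{(u_{a'+(2v+1)s}-u_{a'+2vs})Q_{A_{sv}}\bigr\},
\]
where the sum is over the nonempty sets.

Apply Lemma \ref{le:rect} to each term. All the time indices are at most $a+2m$.
For fixed $s$ the time intervals are disjoint, so by Cauchy--Schwarz
\[
\sum_v\bigl\{s\,\cI\bigl(a'+2vs,\,a'+(2v+1)s\bigr)\,\cI_a\bigr\}^{1/2}
\le\sqrt s\,\sqrt{m/s}\;\cI_a=\sqrt m\,\cI_a .
\]
There are at most $C\log n$ values of $s$, and at most $3m$ terms in all. The
block therefore contributes at most $C\sqrt m(\log n)^4\cI_a+Cmn^{-7}$. Each
time point lies in at most two of the intervals $(a,a+2m]$, so
$\sum_a\cI_a\le2\Ent(K)$. Summing over the blocks proves the proposition. \qed

\subsection{Proof of Theorem \ref{th:main} i)}\label{app:main}

Let $\kappa$ range over the pairs $(L,h)$ with $L\in\{1,\dots,n\}$ and
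$h\in\mathcal N_L$. There are at most $e^{n^2}$ of them. Put $f_\kappa=Y+h(Z)$
and $\pi_\kappa=1/(n|\mathcal N_L|)$. Each $f_\kappa$ has lag $k$ and finite
risk, and $\sum_\kappa\pi_\kappa=1$. Let $\Gamma=C\sqrt{k+1}(\log n)^4$ be the
factor in Proposition \ref{pr:info}, and define
\[
t(\mu)=\min_\kappa\{R(f_\kappa,\mu)+\Gamma\log(1/\pi_\kappa)\}+2 .
\]
Moving from a function in $\cH_L$ to the nearest point of the net changes the
risk by at most $C$. By Lemma \ref{le:approx} and \eqref{size}, $t(\mu)$ is
therefore at most the bound claimed in i) for each integer $L\le n$. Other
values $L\le n$ follow by rounding up. Values $L>n$ follow from the case $L=1$,
since $B_1\le n$. It suffices to find an estimator $f$ with lag $k$ such that
$R(f,\mu)\le t(\mu)$ for all $\mu$.

Take a finitely supported prior, and let $K(\mu)$ attain the minimum in
$t(\mu)$. The $i$th coordinate of $f_K$ is a function of $(Y^{i+k},K)$, so its
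mean squared error is at least that of $E(\mu_i\mid Y^{i+k},K)$. Consider the
bounded estimator $f_i=E(\mu_i\mid Y^{i+k})$, which has lag $k$. By
orthogonality, Proposition \ref{pr:info}, and Gibbs' inequality
$\Ent(K)\le E\log(1/\pi_K)$,
\begin{equation}\label{avg}
E\,R(f,\mu)\le E\,R(f_{K(\mu)},\mu)+\Gamma\Ent(K)+1\le E\,t(\mu)-1 .
\end{equation}

Next fix a finite set $\Omega\subset\R^n$. Consider the vectors in $\R^\Omega$
that are coordinatewise at least $(R(f,\mu)-t(\mu))_{\mu\in\Omega}$ for some
bounded $f$ with lag $k$. They form a convex set. If this set missed the open
negative orthant, a separating hyperplane would give a prior on $\Omega$ with
$E\{R(f,\mu)-t(\mu)\}\ge0$ for all such $f$, contrary to \eqref{avg}. So some
bounded $f$ with lag $k$ satisfies $R(f,\mu)\le t(\mu)$ on $\Omega$.

Finally, the laws $P_\mu$ are mutually absolutely continuous, and the estimators
with lag $k$ form a closed subspace of $L^2(P_0;\R^n)$. Within this subspace let
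$\mathcal C_\mu=\{f:R(f,\mu)\le t(\mu)\}$. Each $\mathcal C_\mu$ is convex. It is
closed by Fatou's lemma along an almost everywhere convergent subsequence, and
hence it is weakly closed. The set $\mathcal C_0$ is also bounded, so it is
weakly compact. We have shown that finitely many of the $\mathcal C_\mu$ always
have a common point. Therefore all of them have a common point, which we take as
$\hat\mu^E$. \qed

\subsection{Proof of Theorem \ref{th:lip}}\label{app:lip}

For $v\in V_L$ let $D(v)=\sum_i\{\eps_iv(Z_i)-v'(Z_i)\}$. Then
$\ell(h)=\|\eps\|^2+S(h)+2D(h)$. Since $\cH_L$ is convex and $S$ is quadratic,
$S(h)\ge S(\hat h)+\|(\hat h-h)(Z)\|^2$ for every $h\in\cH_L$. Hence
\begin{equation}\label{basic}
\ell(\hat h)-\min_{h\in\cH_L}\ell(h)
\le\sup_{v\in2\cH_L}\{2D(v)-\|v(Z)\|^2\}.
\end{equation}
Let $f=f_{\bar G}$ and $q(v)=n\int v^2(f+\tau)$, with $\tau$ as in the proof of
Lemma \ref{le:approx}. This quadratic form is positive definite on $V_L$. It
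satisfies $q(v)\ge E\|v(Z)\|^2$ on $V_L$, and $q(v)\le E\|v(Z)\|^2+C$ on
$2\cH_L$.

We first bound $D$. For Lipschitz $F:\R^n\to\R^n$, the second-order Stein
formula (Stein, 1981; Bellec and Zhang, 2021) states that
\[
E\{\eps\cdot F(\eps)-\operatorname{div}F(\eps)\}^2
=E\|F(\eps)\|^2+E\operatorname{tr}\{(\nabla F(\eps))^2\}.
\]
Apply it with $F_i=v(Z_i)$. The chain rule holds almost surely, because each
$Z_i$ has a density and $v$ is smooth outside a finite set. Bounding the trace
by the squared Frobenius norm gives
\[
ED(v)^2\le n\int\{v^2+\Lambda^2(v')^2\}f .
\]
By \eqref{score}, $f+\tau$ varies by a factor of at most $e^{3/2}$ on each cell.
The second inequality in \eqref{markov} then yields
$ED(v)^2\le C\Lambda^2p^4T^2q(v)$. Let $\Xi=\sup_{v\ne0}D(v)^2/q(v)$. This is
the sum of $D(v)^2$ over a $q$-orthonormal basis of $V_L$, so
\[
E\,\Xi\le C\Lambda^2d(\log n)^5 .
\]

We next compare the empirical norm with $q$. For $v\in2\cH_L$, the variable
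$\|v(Z)\|$ is a $C\Lambda T^2$-Lipschitz function of $\eps$, by \eqref{size} and
Assumption \ref{as:lip}. Put
\[
U=\sup_{v\in2\cH_L}\bigl\{(E\|v(Z)\|^2)^{1/2}-\|v(Z)\|\bigr\}_+ .
\]
Gaussian concentration and a union bound over $2\mathcal N_L$ give
$EU^2\le C\Lambda^2T^4d\log n$. Passing to the net changes each norm by at most
$2n^{-3/2}$. On $2\cH_L$ we now have $\|v(Z)\|^2\ge q(v)/2-U^2-C$.

The right side of \eqref{basic} is therefore at most
\[
\sup_{x\ge0}\{2(\Xi x)^{1/2}-x/2\}+U^2+C=2\Xi+U^2+C .
\]
Its mean is at most $C\Lambda^2L(\log n)^{13/2}$. Lemma \ref{le:approx} bounds
$E\min_{\cH_L}\ell$ and completes the proof. \qed

\section*{References}
\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.2em}}
\item Bellec, P.C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE
and other applications in high-dimensional inference. {\it Ann. Statist.}
{\bf 49}, 1864--1903.
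\item Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and
insoluble boundary value problems. {\it Ann. Math. Statist.} {\bf 42}, 855--903.
\item Chen, J., Deb, N. and Ignatiadis, N. (2026). Normal approximations in
nonparametric empirical Bayes. arXiv:2605.31599.
\item Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian
empirical Bayes via polynomial approximation. arXiv:2605.02070.
\item Cox, D.D. (1985). A penalty method for nonparametric estimation of the
logarithmic derivative of a density function. {\it Ann. Inst. Statist. Math.}
{\bf 37}, 271--288.
\item Ghosh, S., Ignatiadis, N., Koehler, F. and Lee, A. (2025). Stein's
unbiased risk estimate and Hyv\"arinen's score matching. arXiv:2502.20123.
\item Greenshtein, E., Mansura, A. and Ritov, Y. (2014). Empirical Bayes
improvement of Kalman filter type of estimators. arXiv:1406.1000.
\item Greenshtein, E., Mantzura, A. and Ritov, Y. (2019). Nonparametric
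empirical Bayes improvement of shrinkage estimators with applications to time
series. {\it Bernoulli} {\bf 25}, 3459--3478.
\item Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum
mean-square error in Gaussian channels. {\it IEEE Trans. Inform. Theory}
{\bf 51}, 1261--1282.
\item Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian
sequence model. arXiv:2607.03596.
\item Hille, E., Szeg\H{o}, G. and Tamarkin, J.D. (1937). On some
generalizations of a theorem of A. Markoff. {\it Duke Math. J.} {\bf 3},
729--739.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical
Bayes estimation of normal means. {\it Ann. Statist.} {\bf 37}, 1647--1684.
\item Oliveira, N.L., Lei, J. and Tibshirani, R.J. (2021). Unbiased risk
estimation in the normal means problem via coupled bootstrap techniques.
arXiv:2111.09447.
\item Ordentlich, E. (2020). Denoising as well as the best of any two denoisers.
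arXiv:2007.05905.
\item Polyanskiy, Y., Poor, H.V. and Verd\'u, S. (2010). Channel coding rate in
the finite blocklength regime. {\it IEEE Trans. Inform. Theory} {\bf 56},
2307--2359.
\item Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes
and compound decision problems. arXiv:2109.03943.
\item Robbins, H. (1951). Asymptotically subminimax solutions of compound
statistical decision problems. {\it Proc. Second Berkeley Symp.}, 131--148.
\item Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum
likelihood estimator for Gaussian location mixture densities with application to
Gaussian denoising. {\it Ann. Statist.} {\bf 48}, 738--762.
\item Samuel, E. (1965). Sequential compound estimators. {\it Ann. Math.
Statist.} {\bf 36}, 879--889.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal
distribution. {\it Ann. Statist.} {\bf 9}, 1135--1151.
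\item Weinberger, M.J. and Ordentlich, E. (2002). On delayed prediction of
individual sequences. {\it IEEE Trans. Inform. Theory} {\bf 48}, 1959--1976.
\end{list}

\end{document}
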